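# EXISTENCE OF MOMENTS OF TRIGONOMETRIC AND POLYNOMIAL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many randomly placed observations are needed for the error of a least squares projection estimator to have a finite moment of order $q\ge1$. For algebraic or trigonometric polynomials of degree $K$ in $d\ge2$ variables, the required excess of the sample size $n$ over the number $D$ of coefficients is $\min\{q^{d/(d-1)},qK\}$, up to factors depending only on $d$. For Gaussian regressors it is of order $q$. For trigonometric regression with any symmetric convex set of frequencies, the integrated mean-square error is finite exactly when $n\ge\max\{D+2,2L\}$, where $L$ is the largest number of collinear frequencies.

2020 *Mathematics Subject Classification*: 62G08, 62J05, 60B20.

*Key words and phrases*: least squares method, random design, smallest eigenvalue, negative moments, quadrature weights.

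## 1. Introduction.

Consider the model $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, on a cube $Q\subset\mathbb R^d$, with $f\in L^2(Q)$. The points $x_i$ are drawn independently from a density $\varrho$ which is bounded and bounded away from zero. The errors are i.i.d., centred, of finite positive variance, and independent of $\omega=(x_1,\dots,x_n)$. We denote by $\widehat f$ the least squares fit from one of the following spaces $V$:

- the space $P_K$ of algebraic polynomials of total degree at most $K\ge1$, with $Q=[-1,1]^d$;
- the space $T_\Lambda$ of trigonometric polynomials with frequencies in a finite set $\Lambda=-\Lambda\subset\mathbb Z^d$, with $Q=[0,2\pi]^d$. For $\Lambda=\{k:|k|_1\le K\}$ we write $T_K$.

Let $e_1,\dots,e_D$ be a real orthonormal basis of $V$, where $n\ge D\ge2$. Let $\lambda_n$ be the smallest eigenvalue of $G_n=\big(n^{-1}\sum_i e_k(x_i)e_l(x_i)\big)_{k,l}$, and put

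$$t=t(\omega)=(n\lambda_n)^{1/2}=\min_{p\in V,\ \|p\|=1}\Big(\sum_{i=1}^n|p(x_i)|^2\Big)^{1/2}. \tag{1}$$

Here $\|\cdot\|$ is the norm of $L^2(Q)$. We allow complex coefficients in $V$, which does not change the minimum.

Popiński [7] proved consistency in probability of these estimators for $d=1$ and pointed out the extension to $T_K$ for $d>1$. For the integrated mean-square error he obtained necessary conditions for consistency, by estimating $E\operatorname{Tr}G_n^{-1}$ from below. This raises the question of when that expectation is finite and, more generally, of how many moments the estimator has. The answer is governed by

$$\tau=\sup\{q\ge0:Et^{-q}<\infty\}.$$

If $G_n$ is a Wishart matrix, the corresponding exponent is $r=n-D+1$.

Section 2 contains upper bounds for $\tau$, and Section 3 a method of obtaining lower bounds. In Section 4 we show that for $P_K$ and $T_K$ the exponent is of order $r^{1-1/d}+r/K$, uniformly in $n$ and $K$. Section 5 gives the exact sample size needed for a finite integrated mean-square error in trigonometric regression.

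Risk bounds for series estimators usually avoid the question by truncating the estimator, as in [3]. The closest general result known to us is that of Mourtada [6, Theorem 4]. He assumes that $P(|p(x_1)|\le\varepsilon\|p\|)\le(C\varepsilon)^\alpha$ for all non-zero $p\in V$, and bounds the lower tail of $\lambda_n$ when $n\ge6D/\alpha$. For $P_K$ and $T_K$ one has $\alpha\le1/K$, so this requires $n\ge6KD$. Our results begin at $n=D$, although our tail estimates, unlike his, have no explicit constants.

Zhu and Lu [12] extend the Wishart exponent to design matrices with independent entries. Infinite moments were found by Seifert and Gasser [9] for local polynomial estimators, by Tucci and Whiting [10] for square Vandermonde matrices, and by Gregoratti and Maran [4] for square matrices with i.i.d. rows. Xu and Shen [11, Theorem 6] state, without a restriction on the sample size, that univariate trigonometric regression with uniform random design has infinite risk. For $n\ge D$, Theorem 5.1 below shows that this holds precisely when $n<2D$.

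We use three classical facts.

**(A)** If $F\not\equiv0$ is real analytic on $\mathbb R^m$, the part of a fixed cube where $|F|\le\varepsilon$ has measure at most $C\varepsilon^c$ for some $c>0$. This follows from the Weierstrass preparation theorem.

**(B)** A system of $m$ polynomial equations in $m$ real unknowns has at most as many non-degenerate solutions as the product of the degrees (Bézout; see [2, Section 11.5]). Taking sines and cosines as unknowns gives a bound for trigonometric systems in a period cube, again depending only on $m$ and the degrees.

**(C)** For every finite non-collinear set in $\mathbb R^d$ there is a line containing exactly two of its points (Sylvester–Gallai; see [1], and project generically to a plane).

Below, $c$ and $C$ are positive constants which may depend on the model, on $V$ and on $n$, but not on $\omega$. Constants $c_d$ and $C_d$ depend on $d$ alone. The Lebesgue measure of a set $W$ is denoted by $|W|$.

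## 2. Necessary conditions for the existence of moments.

We begin by reducing the problem to the study of $t$.

**LEMMA 2.1.** *Let $q>0$, $f\in L^2(Q)\cap L^q(Q)$ and $E|\eta_1|^q<\infty$. Then $E\|f-\widehat f\|^q<\infty$ if and only if $Et^{-q}<\infty$.*

*Proof.* We may take $\varrho$ constant. The coefficient vector of $\widehat f$ is $B(y_1,\dots,y_n)^T$, where the matrix $B=B(\omega)$ has norm $1/t$. The function $(v,B)\mapsto E_\eta|v+B\eta|^q$ is continuous and homogeneous of degree $q$. It vanishes only at the origin, since $\eta$ has a non-singular covariance matrix. Hence $E_\eta\|f-\widehat f\|^q\ge ct^{-q}$.

In the other direction,

$$\|\widehat f\|^q\le Ct^{-q}\sum_i\big(|f(x_i)|^q+|\eta_i|^q\big),$$

so it suffices to bound $E(t^{-q}\mid x_i=x)$ uniformly in $x$. Translating all the points by $x'-x$, where $x'\in Q$, changes $t$ by a bounded factor. Averaging over $x'$, we bound this conditional expectation by $C\int_{(3Q)^n}t^{-q}$, where $3Q$ is the concentric cube of three times the side. By periodicity or by dilation, the last integral is at most $CEt^{-q}$. ∎

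**LEMMA 2.2.** *We have $Et^{-q}=\infty$ for $q\ge q_0$ in each of the following cases:*

(a) *$q_0=n-D+1$;*

(b) *$q_0=\frac dk\big[n-D+\binom{k+d-1}{d}\big]$, where $k\ge1$ is an integer with $\binom{k+d-1}{d}<D$;*

(c) *$q_0=(n-1)/(L-1)$, where $V=T_\Lambda$ and $\Lambda$ contains an arithmetic progression of length $L\ge2$.*

*Proof.* It is enough to show that $P(t\le\varepsilon)\ge c\varepsilon^{q_0}$ for small $\varepsilon$.

(a) The determinant $\Delta(x_1,\dots,x_D)=\det(e_k(x_i))$ is analytic, antisymmetric and not identically zero. For a set of $(x_1,\dots,x_{D-1})$ of positive measure, the function $p=\Delta(x_1,\dots,x_{D-1},\cdot)\in V$ takes both signs on $Q$. Otherwise the sign of $\Delta$ would be almost everywhere independent of each variable, hence constant, contrary to antisymmetry.

For such $p$, join by parallel segments a ball on which $p>0$ to a ball on which $p<0$. Since $p$ is Lipschitz, this gives $|\{|p|\le\varepsilon\|p\|\}|\ge c(p)\varepsilon$. If the other $r$ points fall in this set, then $t\le\sqrt r\,\varepsilon$. Fatou's lemma gives the assertion.

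(b) Put $m=n-D+1+\binom{k+d-1}{d}\le n$. Vanishing at $x_{m+1},\dots,x_n$ and having a zero of order at least $k$ at $x_1$ amount to $D-1$ linear conditions. Some $p\in V$ of norm one satisfies them all. With probability at least $c\delta^{d(m-1)}$ the points $x_2,\dots,x_m$ lie within $\delta$ of $x_1$, and then $t\le C\delta^k$.

(c) Let the progression be $k+jv$, $0\le j<L$. With probability at least $c\delta^{n-1}$ we have $|\langle v,x_i-x_1\rangle|\le\delta$ for all $i$. The function $e^{\mathrm i\langle k,x\rangle}(e^{\mathrm i\langle v,x-x_1\rangle}-1)^{L-1}$ then shows that $t\le C\delta^{L-1}$. ∎

## 3. Estimation of the smallest eigenvalue.

Let $\mathcal F$ be the finite family consisting of the following functions of $\omega$:

- all determinants $\Delta$ whose arguments are $D$ different members of the list $0,x_1,\dots,x_n$;
- in the trigonometric case, also $1-\cos\langle v,x_i-x_j\rangle$, where $i\ne j$ and $v$ is a primitive lattice vector parallel to a line through two frequencies.

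None of these functions vanishes identically, and we consider only those $\omega$ at which all of them are non-zero. Define the symmetric convex body

$$W=W(\omega)=\{\xi\in[-1,1]^{dn}:\ |\langle\nabla F(\omega),\xi\rangle|\le|F(\omega)|\ \text{ for all }F\in\mathcal F\}.$$

It consists of the displacements of the design which, to first order, change each $\log|F|$ by at most one. The next lemma shows that designs with small $W$ are rare. It bounds a logarithmic Jacobian by counting preimages, as is done in volume estimates for amoebas (see [5]).

**LEMMA 3.1.** *Let $\gamma>0$. If $|W|\le Ct^\gamma$ for almost all $\omega$, then*

$$P(t\le\varepsilon)\le C\varepsilon^\gamma\log^{dn}(1/\varepsilon),\qquad 0<\varepsilon\le1/2.$$

*In particular $\tau\ge\gamma$.*

*Proof.* Put $m=dn$. The body $W$ is defined by the inequalities $|\langle\nabla\phi,\xi\rangle|\le1$, where $\phi$ runs through the coordinates and the functions $\log|F|$. Choose $m$ of these functions whose Jacobian at $\omega$ has the largest modulus $\mathcal J$. By Cramer's rule, every other gradient is a combination of the chosen ones with coefficients in $[-1,1]$. Therefore $|W|\ge(2/m)^m/\mathcal J$.

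Thus, when $t\le\varepsilon$, one of finitely many maps $\Psi=(\phi_1,\dots,\phi_m)$ has Jacobian of modulus at least $c\varepsilon^{-\gamma}$. By (A), for a large constant $A$ the set where $\min_F|F|<\varepsilon^A$ has measure at most $C\varepsilon^\gamma$. Outside this set, $\Psi$ takes its values in a cube of side $C\log(1/\varepsilon)$. By (B), each value has at most $C$ preimages at which the Jacobian is non-zero. The area formula completes the proof. ∎

To estimate $|W|$ we differentiate a quadrature formula with respect to its nodes, as in Terracini's lemma on secant varieties. The logarithmic derivatives of the weights turn out to form the matrices of the differentiation operators on $V$.

Let $v_1,\dots,v_d$ be a basis of $\mathbb R^d$ with $|v_l|\le C$, and put

$$X_l=\langle v_l,\nabla\rangle,\qquad S=\Big\{\sum_l\theta_lv_l:|\theta_l|\le1\Big\}.$$

By a *resolvent* we mean an operator $R=(I-X)^{-1}$ on $V$, where $X=\beta_0I+\sum_l\beta_lX_l$. The $\beta_l$ are complex numbers in a fixed disc about zero, so small that $\|Xg\|\le\|g\|/2$ on $V$.

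**LEMMA 3.2.** *For each $\omega$ there are numbers $\Gamma,J\ge1$ and a norm*

$$\|g\|_a=\Big(\sum_i a_i^2|g(x_i)|^2\Big)^{1/2},\qquad \max_i|a_i|=1,$$

*on $V$ such that*

$$|W\cap S^n|\le C|S^n|\,J^{-1}\Gamma^{-(n-D)}, \tag{2}$$

$$\|X_lg\|_a\le C\Gamma\|g\|_a\qquad(g\in V). \tag{3}$$

*Moreover, let $x_*$ be a design point with $|a_i|=1$, let $R$ be a resolvent, and let $g_1,\dots,g_M\in V$. If $Y_i$ is a polynomial of degree at most $l_i$ in $X_1,\dots,X_d$, then*

$$\Big|\det\big((Y_iRg_j)(x_*)\big)_{i,j\le M}\Big|\le CJ\prod_{i=1}^M\Gamma^{(l_i-1)_+}\|g_i\|_a. \tag{4}$$

*The constants depend on the basis and on the $Y_i$ only through bounds for $|v_l|$ and for the degrees and coefficients of the $Y_i$.*

*Proof.* For $H\subset\{1,\dots,n\}$, let $\mathcal F_H$ consist of the members of $\mathcal F$ formed from the points $x_i$, $i\in H$. Let $W_H\subset S^H$ be the set of displacements of these points satisfying $|\langle\nabla F,\xi\rangle|\le|F|$ for $F\in\mathcal F_H$. Write $X_l^{(i)}$ for $X_l$ acting on $x_i$, and put

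$$\Gamma_H=\max\big\{1,\ |X_l^{(i)}F|/|F|:\ F\in\mathcal F_H,\ i\in H,\ l\le d\big\}.$$

Suppose the maximum is attained at $F,i,l$. When all other coordinates are fixed, the coordinate $\theta_l$ of $\xi_i$ is confined to an interval of length $2/\Gamma_H$. Hence

$$|W_H|\le|S|\,|W_{H\setminus\{i\}}|/\Gamma_H. \tag{5}$$

If $\Gamma_H=1$, this holds for any $i\in H$. Starting from the whole sample, remove points in this way until $D$ remain, say those with indices in $H=\{1,\dots,D\}$. Put $\Gamma=\Gamma_H$. Removing points does not increase $\Gamma_H$, so each of the $n-D$ steps contributes a factor at most $|S|/\Gamma$.

Let $b_i=\Delta(x_1,\dots,0,\dots,x_D)/\Delta(x_1,\dots,x_D)$, with $0$ in the $i$th place. These numbers are non-zero, and

$$\sum_{i=1}^Db_ig(x_i)=g(0)\qquad(g\in V).$$

Applying $X_l^{(j)}$ to this identity gives

$$b_j(X_lg)(x_j)=-\sum_{i=1}^D(U_l)_{ji}\,b_ig(x_i),\qquad (U_l)_{ji}=X_l^{(j)}\log|b_i|. \tag{6}$$

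Put $a_i=b_i/\max_j|b_j|$ for $i\le D$, and $a_i=0$ for the removed points. By (6), $-U_l$ is the matrix of $X_l$ in coordinates orthonormal for $\|\cdot\|_a$. Its entries have modulus at most $2\Gamma$, which proves (3).

Stack the $U_l$ into a $dD\times D$ matrix $U$. Let $J$ be the largest modulus of a minor of $U$ of any order, the empty minor being $1$. The coordinate vector $\theta\in[-1,1]^{dD}$ of an element of $W_H$ satisfies $|U^T\theta|_\infty\le2$. Integrating first over the coordinates which index the rows of a largest minor, we obtain $|W_H|\le C|S|^D/J$. This proves (2).

Finally, let $\|g\|_+^2=\|g\|_a^2+\sum_l\|X_lg\|_a^2$, and regard $R$ as a map from $(V,\|\cdot\|_a)$ to $(V,\|\cdot\|_+)$. The product of its singular values is

$$|\det R|\,\det(I+U^TU)^{1/2}\le CJ,$$

by the Cauchy–Binet formula and the bound $|\det R|\le2^D$. Each singular value is at least $c$, because $g=Rg-XRg$. Hence the product of any $M$ of them is at most $CJ$. By (3),

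$$|(Y_ig)(x_*)|\le\|Y_ig\|_a\le C\Gamma^{(l_i-1)_+}\|g\|_+ .$$

Taking $M$th exterior powers gives (4). ∎

From now on $p$ denotes a minimizer in (1), so that $\|p\|=1$ and $\|p\|_a\le t$.

Let $\nu$ be the largest order of a zero of a non-zero element of $V$. For $P_K$ we have $\nu=K$. For $T_\Lambda$, restriction to a generic line gives $\nu\le D-1$. For $T_K$ we also have $\nu\le(d+1)K$, since multiplication by a monomial turns its elements into polynomials of at most that degree in the coordinate exponentials.

**LEMMA 3.3.** *If $|W|\le Ct^\gamma$ for samples of size $n$, then $|W|\le Ct^{\gamma+1/\nu}$ for samples of size $n+1$.*

*Proof.* Apply Lemma 3.2, with the standard basis, to a sample $\omega$ of size $n+1$. Let $\omega'$ be the sample left after the first removal. Since $t(\omega')\le t(\omega)$, inequality (5) gives

$$|W(\omega)|\le C|W(\omega')|/\Gamma\le Ct(\omega)^\gamma/\Gamma.$$

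By compactness and (3),

$$c\le\max_{|\alpha|\le\nu}|\partial^\alpha p(x_*)|\le C\Gamma^\nu t.$$

Thus $1/\Gamma\le Ct^{1/\nu}$. ∎

## 4. Moments of arbitrary order.

In this section $V=V_K$ stands for either $P_K$ or $T_K$, and $V_0$ for the constants. In both cases $V_jV_{K-j}\subset V_K$. We apply Lemma 3.2 with the standard basis. Put $\kappa=1$ in the algebraic case and $\kappa=2^{d+1}$ in the trigonometric case.

**LEMMA 4.1.** *There is a constant $c_0>0$ such that, whenever $0\le j\le K$ and $t\Gamma^j\le c_0$, some $p_j\in V_{K-j}$ satisfies $\|p_j\|=1$ and $\|p_j\|_a\le Ct\Gamma^{\kappa j}$.*

*Proof.* In the algebraic case, (3) shows that the derivatives of $p$ of order less than $j$ have modulus at most $Cc_0$ at $x_*$. Since $\|p\|=1$, for small $c_0$ some derivative of order $j$ has $L^2$-norm at least $c$. Normalize this derivative and use (3) again.

In the trigonometric case, let $k_0$ be a frequency at which $p$ has a coefficient of largest modulus. Choose $v\in\mathbb Z^d$ with $|v|_1\le j$ and $|k_0+v|_1\le K-j$. The polynomial

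$$\Pi(k)=\prod_{\sigma\in\{-1,1\}^d}\ \prod_{l=K-j+1}^{K+j}\big(l-\langle\sigma,k+v\rangle\big)$$

has degree $\kappa j$ and satisfies $\Pi(k_0)\ge1$. It vanishes at every frequency $k$ of $T_K$ with $|k+v|_1>K-j$. Therefore $e^{\mathrm i\langle v,x\rangle}\Pi(-\mathrm i\nabla)p$ belongs to $T_{K-j}$ and has $L^2$-norm at least $c$. The exponential factor does not affect $\|\cdot\|_a$, so normalization and (3) finish the proof. ∎

**LEMMA 4.2.** *Let $\alpha_1,\dots,\alpha_M$ be distinct multi-indices in $d-1$ variables with $|\alpha_i|\le K$, and put $m_i=\big((\kappa+1)|\alpha_i|-1\big)_+$. If $n-D\ge\sum_im_i$, then $|W|\le Ct^M$.*

*Proof.* By (2), it suffices to prove

$$J\prod_{i=1}^M\big(t\Gamma^{m_i}\big)\ge c. \tag{7}$$

We may discard every index whose factor exceeds $c_0$. If none is left, (7) follows from $J\ge1$. For each remaining index we have $m_i\ge|\alpha_i|$, so Lemma 4.1 supplies a function $p^{(i)}=p_{|\alpha_i|}$.

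Let $\pi_i$ be the first non-zero homogeneous term of the Taylor series of $p^{(i)}$ at $x_*$, and let $\mu_i$ be its degree. Choose orthonormal coordinates $(s,u)\in\mathbb R\times\mathbb R^{d-1}$, centred at $x_*$, such that $\pi_i(1,0)\ne0$ for every $i$.

Choose $h_i\in V_{|\alpha_i|}$ whose Taylor series at $x_*$ is $u^{\alpha_i}$ plus terms of higher degree. In the trigonometric case, such a function is obtained by writing $u^{\alpha_i}$ as a polynomial in the components of $x-x_*$ and replacing each component by its sine. Put

$$g_i=h_ip^{(i)}\in V,\qquad Y_i=\partial_u^{\alpha_i},\qquad R=(I-\beta\partial_s)^{-1}.$$

As $\beta\to0$,

$$(Y_iRg_j)(x_*)=\sum_{l\ge0}\beta^l\,\partial_s^l\partial_u^{\alpha_i}g_j(x_*)=\beta^{\mu_j+|\alpha_j|-|\alpha_i|}\big(c_{ij}+O(\beta)\big).$$

Here

$$c_{ij}=\partial_s^{\mu_j+|\alpha_j|-|\alpha_i|}\partial_u^{\alpha_i}\big(u^{\alpha_j}\pi_j\big),$$

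with $c_{ij}=0$ when the exponent is negative.

We have $c_{ij}=0$ unless $\alpha_i\ge\alpha_j$ componentwise, while $c_{ii}=\mu_i!\,\alpha_i!\,\pi_i(1,0)\ne0$. When the indices are ordered by degree, $(c_{ij})$ is therefore triangular and non-singular. The powers of $\beta$ factor out of the rows and columns. Hence the determinant in (4) is non-zero for small $\beta\ne0$.

This construction applies to any point $x_*\in Q$ and any unit vectors $p^{(i)}\in V_{K-|\alpha_i|}$. These data form a compact set, and for fixed $h_i,Y_i,R$ the determinant depends continuously on them. Consequently, one of finitely many choices of $h_i,Y_i,R$ always gives a determinant of modulus at least $c$. For these choices

$$\|g_i\|_a\le C\|p^{(i)}\|_a\le Ct\Gamma^{\kappa|\alpha_i|},$$

and (4) yields (7). ∎

We now combine the estimates. Lemma 4.2 with $M=1$ and $\alpha_1=0$ gives $|W|\le Ct$ for $n=D$. By Lemmas 3.3 and 3.1,

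$$\tau\ge1+\frac{n-D}{\nu}\ge\frac{r}{(d+1)K}. \tag{8}$$

Next, let $j$ be the largest integer in $[0,K]$ with $(\kappa+1)j(j+1)^{d-1}\le r-1$. Taking all multi-indices of degree at most $j$ in Lemma 4.2, we obtain

$$\tau\ge\binom{j+d-1}{d-1}\ge\frac{(j+1)^{d-1}}{(d-1)!}.$$

If $j<K$, then $r\le C_d(j+1)^d$, so $\tau\ge c_dr^{1-1/d}$. If $j=K$, then $r\ge K^d$, and the same bound follows from (8).

For an upper bound, take $k=\min\{K,\lceil r^{1/d}\rceil\}$ in Lemma 2.2(b). This value is admissible because $D\ge\binom{K+d}{d}$. Since $\binom{k+d-1}{d}\le k^d\le2^dr$, we get $\tau\le C_dr/k$.

Finally, Lemma 2.2(a) shows that a finite moment of order $q\ge1$ requires $r\ge2$, in which case $r/2\le n-D\le r$. Together with Lemma 2.1, these estimates prove our first theorem.

**THEOREM 4.1.** *Let $V=P_K$ or $V=T_K$, and $r=n-D+1$. For all $K\ge1$ and $n\ge D$,*

$$c_d\Big(r^{1-1/d}+\frac rK\Big)\le\tau\le C_d\Big(r^{1-1/d}+\frac rK\Big).$$

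*Let $d\ge2$, $q\ge1$, $f\in L^2(Q)\cap L^q(Q)$ and $E|\eta_1|^q<\infty$. Then the least sample size $n_q$ for which $E\|f-\widehat f\|^q<\infty$ satisfies*

$$c_d\min\{q^{d/(d-1)},qK\}\le n_q-D\le C_d\min\{q^{d/(d-1)},qK\}.$$

In several cases the lemmas give more precise information.

**THEOREM 4.2.** (a) *If $d=1$ and $V=P_K$ or $T_K$, then $Et^{-q}<\infty$ if and only if $q<(n-1)/(D-1)$.*

(b) *If $V=P_K$ and $r\le d$, then $Et^{-q}<\infty$ if and only if $q<r$.*

(c) *If $V=P_K$ and $d=2$, then*

$$1+\big\lfloor\sqrt{n-D}\big\rfloor\le\tau\le\min_{1\le k\le K}\Big(k+1+\frac{2(n-D)}k\Big),$$

*where the minimum is over integers $k$.*

*Proof.* For (a), use the first inequality in (8) with $\nu\le D-1$, and Lemma 2.2(b) with $k=D-1$.

For (b), apply Lemma 4.2 to the zero multi-index and $r-1$ multi-indices of degree one. The converse is Lemma 2.2(a).

For (c), put $j=\lfloor\sqrt{n-D}\rfloor$. If $j\le K$, apply Lemma 4.2 to the indices $0,1,\dots,j$, for which $\sum m_i=j^2$. If $j>K$, use (8) with $\nu=K$. The upper bound is Lemma 2.2(b). ∎

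## 5. Integrated mean-square error of the trigonometric estimator.

Let $V=T_\Lambda$. For a line $\ell\subset\mathbb R^d$, let $w(\ell)$ be the number of lattice points in the convex hull of $\Lambda\cap\ell$, and put $L=\max_\ell w(\ell)$. We call $\Lambda$ *convex* if it contains all lattice points of its convex hull. In that case $L$ is the largest number of collinear frequencies.

**LEMMA 5.1.** *Suppose that $n\ge D+1$, $n\ge2L-1$, and $n\ge w(\ell)+w(\ell')$ for any two distinct parallel lines. Then $|W|\le Ct^2$.*

*Proof.* We shall choose a small constant $\varepsilon_1$, and then a smaller constant $\varepsilon_0$. The assertion is trivial for $t>\varepsilon_0$, so let $t\le\varepsilon_0$. Write $p_\ell$ for the part of $p$ with frequencies on $\ell$.

*Case 1: $\|p-p_\ell\|\ge\varepsilon_0$ for every line $\ell$ through two points of $\Lambda$.*

Apply Lemma 3.2 with the standard basis, and write $p=\sum_kc_ke^{\mathrm i\langle k,x-x_*\rangle}$. A resolvent divides $c_k$ by the affine function $\chi(k)=1-\beta_0-\mathrm i\sum_l\beta_lk_l$. For $h=Rp$ we have

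$$\Theta:=\sum_{l=1}^d\big(h\,\partial_l^2h-(\partial_lh)^2\big)(x_*)=-\frac12\sum_{k,k'}\frac{|k-k'|^2c_kc_{k'}}{\chi(k)\chi(k')}.$$

Each term of the first sum is a determinant as in (4), with functions $p,\partial_lp$ and operators $I,\partial_l$. Thus $|\Theta|\le CJ\Gamma t^2$.

The frequencies of $p$ are not collinear. By (C), two of them, $k$ and $k'$, lie on a line containing no third. Regard $\Theta$ as a rational function of the coefficients of $\chi$. Let $\chi$ tend to an affine function vanishing at $k,k'$ and at no other frequency of $p$. Then

$$\chi(k)\chi(k')\Theta\to-|k-k'|^2c_kc_{k'}\ne0.$$

Hence $\Theta$ is not identically zero, and so it is non-zero for some resolvent. The pairs $(p,x_*)$ allowed in this case form a compact set, so a resolvent can always be chosen with $|\Theta|\ge c$. It follows that $J\Gamma t^2\ge c$, and (2) gives the assertion.

*Case 2: $\|p-p_\ell\|<\varepsilon_0$ for some line $\ell$ through two points of $\Lambda$.*

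Let $v$ be a primitive direction vector of $\ell$. Introduce coordinates $(s,u)$ by an integer matrix of determinant $\pm1$, with $s=\langle v,x\rangle$. Grouping the frequencies along lines parallel to $\ell$ gives

$$p=\sum_{j\ge0}e^{\mathrm i\langle k_j,u\rangle}\varphi_j(s),$$

where the $k_j$ are distinct and $j=0$ corresponds to $\ell$. Put $w=w(\ell)$. Let $w'$ be the largest value of $w(\cdot)$ on the other lines, with $w'=1$ if there are none. Our hypotheses imply

$$n-w\ge w-1,\qquad n-w\ge w'. \tag{9}$$

*Choice of a scale.* Define

$$A(s,\rho)=\max_{|s'-s|\le\rho}|\varphi_0(s')|,\qquad B(s,\rho)=\max_{j\ge1}\ \max_{|s'-s|\le\rho}|\varphi_j(s')|,$$

an empty maximum being zero. Each non-zero $\varphi_j$ has the form $\gamma e^{\mathrm ims}\prod_\zeta(e^{\mathrm is}-\zeta)$. There are at most $w-1$ factors for $j=0$, and at most $w'-1$ otherwise. For $0<\rho\le5$,

$$\max_{|s'-s|\le\rho}|\varphi_j(s')|\asymp|\gamma|\prod_\zeta\max\{\rho,|e^{\mathrm is}-\zeta|\}, \tag{10}$$

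because some point of the corresponding arc is at distance at least $c\rho$ from all the zeros.

Let $Z(s,\rho)$ count, with multiplicity, the zeros $\zeta$ belonging to $\varphi_0$ which lie within $\rho$ of $e^{\mathrm is}$. Since $A(s,1)\asymp1$, formula (10) gives

$$A(s,\delta)\asymp\exp\Big(-\int_\delta^1Z(s,\rho)\frac{d\rho}\rho\Big),\qquad B(s,\rho)\le C(\rho/\delta)^{w'-1}B(s,\delta) \tag{11}$$

for $0<\delta\le1$ and, in the second estimate, $\delta\le\rho\le5$.

Put $s_i=\langle v,x_i\rangle$. From $|p(x_i)|\le t$ we obtain $|\varphi_0(s_i)|\le D(B(s_i,\rho)+t)$. Consider the inequalities

$$B(s_i,\rho)+t\le\varepsilon_1A(s_i,\rho),\qquad i=1,\dots,n. \tag{12}$$

They fail for small $\rho$ if $\varepsilon_1<1/D$. They hold strictly at $\rho=1$ if $\varepsilon_0$ is small enough in terms of $\varepsilon_1$. Let $\delta\in(0,1)$ be the largest radius at which one of them is an equality, and let $s_\circ$ be a corresponding $s_i$.

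For $\delta\le\rho\le1$ we have $|\varphi_0(s_i)|\le D\varepsilon_1A(s_i,\rho)$. When $\varepsilon_1$ is small, (10) therefore implies

$$Z(s_i,\rho)\ge1\qquad(i=1,\dots,n,\ \ \delta\le\rho\le1). \tag{13}$$

Apply Lemma 3.2 with $X_1=\delta\partial_s$, the other $X_l$ being the partial derivatives in $u$. Write $(s_*,u_*)$ for the coordinates of $x_*$, and put $A=A(s_*,\delta)$, $B=B(s_*,\delta)$. We shall prove

$$|W+S^n|\le CA(B+t), \tag{14}$$

$$A(B+t)\le CJ\Gamma t^2. \tag{15}$$

These two estimates suffice, by a convolution argument of Rogers–Shephard type [8]. Every non-empty set $W\cap(\xi-S^n)$ lies in a translate of $2(W\cap S^n)$. Integrating its measure over $\xi\in W+S^n$ gives

$$|W|\,|S^n|\le2^{dn}|W+S^n|\,|W\cap S^n|.$$

Since $n-D\ge1$, inequalities (2), (14) and (15) then yield $|W|\le Ct^2$.

*Proof of (14).* Put $z_i=e^{\mathrm is_i}$, and define $z_*,z_\circ$ likewise. The set $W+S^n$ is uniformly bounded. Since $1-\cos(s_i-s_j)$ belongs to $\mathcal F$, its elements satisfy

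$$|\langle v,\xi_i-\xi_j\rangle|\le C\max\{\delta,|z_i-z_j|\}.$$

Let $\rho_1=\infty$ and $\rho_i=\frac14\min_{j<i}|z_i-z_j|$ for $i\ge2$. Let $m(\rho)$ be the number of indices with $\rho_i>\rho$. Successive integration gives

$$|W+S^n|\le C\prod_{i=2}^n\max\{\delta,\rho_i\}=C\exp\Big(-\int_\delta^1\big(n-m(\rho)\big)\frac{d\rho}\rho\Big).$$

The points counted by $m(\rho)$ are more than $4\rho$ apart. By (13), each has a zero $\zeta$ of $\varphi_0$ within distance $\rho$. The zeros so selected are more than $2\rho$ apart, so a disc of radius $\rho$ contains at most one of them.

Write $Z_*=Z(s_*,\rho)$ and $Z_\circ=Z(s_\circ,\rho)$. Counting zeros gives $m(\rho)-1+Z_*\le w-1$. By (9) and the bound $Z_\circ\le w-1$,

$$n-m(\rho)\ge Z_*+Z_\circ .$$

If $2\rho<|z_*-z_\circ|$, the discs about $z_*$ and $z_\circ$ are disjoint. Then $m(\rho)-2+Z_*+Z_\circ\le w-1$, and (9) gives

$$n-m(\rho)\ge Z_*+Z_\circ+w'-1.$$

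Put $\rho_0=\max\{\delta,|z_*-z_\circ|/2\}\le1$. By (11),

$$|W+S^n|\le CA\cdot A(s_\circ,\delta)\,(\delta/\rho_0)^{w'-1}.$$

Equality in (12), periodicity and (11) show that

$$\varepsilon_1A(s_\circ,\delta)=B(s_\circ,\delta)+t\le B(s_*,5\rho_0)+t\le C(\rho_0/\delta)^{w'-1}(B+t).$$

This proves (14).

*Proof of (15).* Fix a vector $\theta$ for which the numbers $\mu_j=\mathrm i\langle\theta,k_j-k_0\rangle$ are distinct. The operator $Y=\langle\theta,\nabla_u\rangle-\mathrm i\langle\theta,k_0\rangle$ multiplies the $j$th term of $p$ by $\mu_j$, and $\mu_0=0$. For $R=(I-\alpha Y-\beta\delta\partial_s)^{-1}$ and $h=0,1,2$, put

$$\Phi_h(\alpha,\beta)=(Y^hRp)(x_*)=\sum_j\mu_j^h\sum_{l\ge0}\frac{c_{jl}\,\beta^l}{(1-\alpha\mu_j)^{l+1}},\qquad c_{jl}=e^{\mathrm i\langle k_j,u_*\rangle}\delta^l\varphi_j^{(l)}(s_*).$$

By (3) and (4),

$$|\Phi_0|\le CJt,\qquad|\Phi_0\Phi_2-\Phi_1^2|\le CJ\Gamma t^2. \tag{16}$$

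Each function $\sigma\mapsto\varphi_j(s_*+\delta\sigma)$ solves a monic linear differential equation of order $D$ with constant coefficients bounded uniformly in $\delta$. Its maximum modulus on $[-1,1]$ is therefore comparable to $\max_{l<D}|c_{jl}|$, and every $|c_{jl}|$ is at most $C^{l+1}$ times this maximum. Since $B\le A$, on a fixed small bidisc we have

$$|\Phi_0|\le CA,\qquad|\Phi_1|+|\Phi_2|\le CB.$$

The coefficient of $\alpha^k\beta^l$ in $\Phi_h$ is $\binom{k+l}{l}\sum_j\mu_j^{k+h}c_{jl}$. By invertibility of Vandermonde matrices, among the coefficients with $k,l<D$ the function $\Phi_0$ has one of modulus at least $cA$, and $\Phi_2$ has one of modulus at least $cB$.

By Montel's theorem, $\Phi_0/A$ and, when $B>0$, $\Phi_2/B$ belong to a fixed compact family of non-zero holomorphic functions on the bidisc. A product of two such functions is non-zero, so

$$\sup|\Phi_0|\ge cA,\qquad\sup|\Phi_0\Phi_2|\ge cAB.$$

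These constants do not depend on $\varepsilon_1$. As $B\le\varepsilon_1A$, for small $\varepsilon_1$ we obtain

$$\sup|\Phi_0\Phi_2-\Phi_1^2|\ge cAB-CB^2\ge cAB/2.$$

Now (16) gives $At\le CJt^2$ and $AB\le CJ\Gamma t^2$, which is (15). ∎

Suppose that $\Lambda$ is convex or that $D\ge2L-1$. For two distinct parallel lines we then have $w(\ell)+w(\ell')\le D$ in the first case, and $w(\ell)+w(\ell')\le2L\le D+1$ in the second. Thus Lemma 5.1 applies with $n=\max\{D+1,2L-1\}$. By Lemmas 3.3 and 3.1, every larger sample has $\tau\ge2+1/\nu>2$.

On the other hand, Lemma 2.2(a) gives $Et^{-2}=\infty$ for $n\le D+1$. For convex $\Lambda$, Lemma 2.2(c) gives the same conclusion for $n\le2L-1$. With Lemma 2.1, this proves the following theorem.

**THEOREM 5.1.** *Let $V=T_\Lambda$, where $\Lambda$ is convex or $D\ge2L-1$. For every $f\in L^2(Q)$ and $n\ge D$, the following are equivalent:*

(i) $E\|f-\widehat f\|^2<\infty$;

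(ii) $E\operatorname{Tr}G_n^{-1}<\infty$;

(iii) $n\ge\max\{D+2,\,2L\}$.

## 6. Conclusions.

The univariate trigonometric estimator of [7], with $N+1$ coefficients, has a finite integrated mean-square error exactly when $n\ge2N+2$. For its multivariate version $T_K$, $d\ge2$, the threshold is $D+2$, whatever the degree. The same is true of every symmetric $\Lambda\subset[-K,K]^d$ with at least $4K+1$ elements, which covers the usual additive models and hyperbolic crosses. The term $2L$ can also matter in several variables. The convex set $\{(k,0):|k|\le K\}\cup\{(0,\pm1)\}$, $K\ge2$, has $2K+3$ elements and requires $4K+2$ observations.

By Theorem 4.1, for $d\ge2$ a moment of any given order exists once the excess $n-D$ passes a bound independent of the degree. This bound grows faster with the order than it does for Gaussian regressors. The obstruction in Lemma 2.2(b), a cluster of design points, uses only smoothness of the basis. Thus no smooth system of $D$ functions in $d$ variables has an exponent of larger order than $P_K$ or $T_K$ of that dimension.

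The best constants in Theorem 4.1 are not determined here. For algebraic polynomials in the plane, with $q$ large and $K\ge q$, Theorem 4.2(c) places $n_q-D$ between $(1/8+o(1))q^2$ and $q^2$.

## References

[1] M. Aigner and G. M. Ziegler, *Proofs from THE BOOK*, 6th ed., Springer, Berlin, 2018.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] A. Cohen, M. A. Davenport and D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13 (2013), 819–834.

[4] M. Gregoratti and D. Maran, *Least singular value and condition number of a square random matrix with i.i.d. rows*, arXiv:2004.06757.

[5] F. Madani and M. Nisse, *On the volume of complex amoebas*, Proc. Amer. Math. Soc. 141 (2013), 1113–1123.

[6] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist. 50 (2022), 2157–2178; arXiv:1912.10754.

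[7] W. Popiński, *Consistency of trigonometric and polynomial regression estimators*, Appl. Math. (Warsaw) 25 (1998), 73–83.

[8] C. A. Rogers and G. C. Shephard, *Convex bodies associated with a given convex body*, J. London Math. Soc. 33 (1958), 270–281.

[9] B. Seifert and T. Gasser, *Finite-sample variance of local polynomials: analysis and solutions*, J. Amer. Statist. Assoc. 91 (1996), 267–275.

[10] G. H. Tucci and P. A. Whiting, *Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices*, arXiv:1202.3184.

[11] H. Xu and Y. Shen, *Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models*, arXiv:2609.29286.

[12] Y. Zhu and Y. Lu, *High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations*, arXiv:2607.09547.
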